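# Chained LMOs Can Be Exponentially Faster Than Every Single LMO

Claude

*Autonomous unpublished manuscript*

## Abstract

Several variants of Muon compose two or more linear minimization oracles (LMOs). Such chains are known not to be LMOs, but this leaves open whether one well-chosen norm would do just as well. We show that it would not. We study weighted multi-output least squares, with gradients evaluated at Gaussian perturbations of the iterate whose size the method chooses. Every method that calls one LMO per step obeys the classical $\Omega(LR^2/T^2)$ lower bound. This holds for arbitrary constraint sets, even when step sizes and momentum are tuned with full knowledge of the objective. In contrast, row normalization followed by the matrix sign converges linearly, at a rate independent of the condition number. On $2n\times n$ problems with polynomial condition number, this chain takes $O(\log^8 n)$ steps where every single LMO takes $\Omega((n/\log n)^{1/6})$. The same two normalizations in the opposite order obey the lower bound.

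## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix $W\in\mathbb R^{m\times n}$ along the matrix sign of its momentum, where $\operatorname{msign}(M)=UV^\top$ for a compact singular value decomposition $M=U\Sigma V^\top$. Its standard interpretation uses the linear minimization oracle
$$\operatorname{lmo}_{\mathcal K}(M)\in\arg\min_{X\in\mathcal K}\langle M,X\rangle .$$
The spectral-norm ball gives $-\operatorname{msign}$. The ball of the maximum row norm gives $-\mathrm{RN}$, where $\mathrm{RN}$ scales each nonzero row to unit length. In this view, designing an optimizer means choosing a norm (Bernstein and Newhouse, 2024; Pethick et al., 2025).

Kim, Ozkara and Park (2026) observed that many successors of Muon compose several such oracles. For example, MuonEq uses $\operatorname{msign}\circ\mathrm{RN}$, while Muon+ and stateless NorMuon use $\mathrm{RN}\circ\operatorname{msign}$. They proved that these *chained LMOs* are not LMOs of any fixed set. They also gave an associative memory model in which one step of $\operatorname{msign}\circ\mathrm{RN}$ beats one step of Muon or gradient descent. Over many steps, however, their guarantees for chains are weaker than those for a single LMO. Zhang and Lin (2026) showed that for NorMuon this loss is real.

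These results leave the main design question open. A chain might merely approximate the LMO of a better norm, such as one that bounds singular values and row norms together. *Can a chain achieve a convergence rate that no choice of norm achieves?*

We show that it can, already on the objectives
$$f(W)=\tfrac12\operatorname{tr}\big[D\,(W-W^*)\,C\,(W-W^*)^\top\big],\qquad D\succ0\text{ diagonal},\quad C\succ0. \tag{1}$$
This is multi-output least squares with input covariance $C$ and output weights $D$. Our contributions are as follows.

- **A lower bound for all LMOs at once.** No single LMO improves on the Euclidean rate $LR^2/T^2$ for (1). The bound allows arbitrary time-varying constraint sets, general momentum, and instance-dependent tuning (Theorem 1).
- **Linear convergence of a chain.** With perturbed gradients and a geometric schedule, $\operatorname{msign}\circ\mathrm{RN}$ converges linearly at a rate uniform over all $D$ and $C$. For tall matrices, a mild condition on the leading eigenvalues of $C$ makes the dependence on dimension polylogarithmic (Theorem 2).
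- **An exponential separation, which depends on the order.** The chain is exponentially faster than every single LMO and than $\mathrm{RN}\circ\operatorname{msign}$ (Corollary 1).

Section 2 presents the lower bound, Section 3 the convergence theorem, and Section 4 the separation. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

**Notation.** Throughout, $m\ge n\ge2$ and $W_0=0$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $X_a$ is row $a$ of $X$, and $s_{\min}$ is the least singular value. The eigenvalues of $C$ are $\lambda_1\ge\dots\ge\lambda_n$. We put $L=\|D\|\|C\|$, and $R$ is an upper bound on $\|W^*\|_F$. The matrices $Z,Z_0,Z_1,\dots$ are independent with i.i.d. standard Gaussian entries. The letters $c$ and $A$ denote small and large positive absolute constants, which may differ between statements, and $\lesssim$ hides an absolute constant. The matrix sign is exact.

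## 2 A Barrier for Every Single LMO

### 2.1 Single-oracle methods

Scale a compact set $\mathcal K$ to lie in the Frobenius unit ball. Then $-\operatorname{lmo}_{\mathcal K}(M)$ is a subgradient of the convex, $1$-Lipschitz function $M\mapsto\max_{X\in\mathcal K}\langle M,-X\rangle$. Our lower bound covers all convex $1$-Lipschitz functions.

**Definition 1 (Single-oracle method).** A *single-oracle method of range $\Gamma$* fixes, independently of $f$, noise levels $\sigma_t\in[1/\Gamma,\Gamma]$ and a list of at most $\Gamma$ convex functions on $\mathbb R^{m\times n}$, each $1$-Lipschitz in Frobenius norm. It iterates
$$G_t=\nabla f(W_t+\sigma_tZ_t),\quad M_t=G_t+\sum_{s<t}\beta_{ts}G_s,\quad U_t\in\partial\phi_t(M_t),\quad W_{t+1}=-\sum_{s\le t}\eta_{ts}U_s. \tag{2}$$
Here $\phi_t$ belongs to the list and $|\beta_{ts}|,|\eta_{ts}|\le\Gamma$. The choices $\phi_t,\beta_{ts}$ may be any measurable functions of $(f,Z_0,\dots,Z_{t-1})$. The choices $U_t,\eta_{ts}$ may also depend on $Z_t$.

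The definition covers steepest descent in every norm, with exponential or Nesterov momentum, weight decay, iterate averaging, line search, or switching between norms. Since the coefficients may depend on $f$, it includes the best tuning for each instance.

### 2.2 No norm improves on the Euclidean rate

**Theorem 1.** *Let $T\ge1$ and $\Gamma\ge m\ge n\ge AT^6\log\Gamma$. There is a distribution over objectives (1), each satisfying*
$$L\le5,\qquad \|W^*\|_F^2\le R^2:=36(T+2),\qquad f(0)\ge\tfrac13,\qquad \lambda_1\le5\lambda_{\lceil n/4\rceil},$$
*and with Hessian condition number at most $\Gamma^{19}$, for which the following holds. Every single-oracle method of range $\Gamma$ satisfies, with probability at least $1-100/\Gamma$,*
$$\min_{t\le T}f(W_t)\ \ge\ \frac1{10(T+2)}\ \ge\ \frac{LR^2}{1800\,(T+2)^2}.$$
*The same holds if (2) is run with $U_t=\mathrm{RN}(\operatorname{msign}(M_t))/\sqrt m$.*

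This matches the rate of Nesterov's accelerated method, which uses only Euclidean geometry.

For the construction, put $k=T+2$, $\tau=(6k)^{-2}$ and $\theta=\Gamma^{-18}$, and fix a unit vector $b\in\mathbb R^n$. Let $\Xi$ be a GOE matrix: it is symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. Set
$$C=(2+\tau)I-\Xi,\qquad w^*=C^{-1}b,\qquad W^*=e_1w^{*\top},\qquad D=\operatorname{diag}(1,\theta,\dots,\theta). \tag{3}$$
We condition on a regularity event for $\Xi$, specified in Lemma B.1.

The proof has two ingredients. First, the heavy row cannot be optimized quickly from its own gradients. Call orthonormal vectors $q_1=b,q_2,\dots$ *adapted* if each $q_i$ is a measurable function of $\Xi q_1,\dots,\Xi q_{i-1}$ and a seed independent of $\Xi$.

**Lemma 1.** *With the parameters above and $\Xi$ unconditioned, let $q_1,\dots,q_k$ be adapted. With probability at least $1-e^{-cn/T^4}$, every $w$ in their span satisfies*
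$$2\langle b,w\rangle-w^\top Cw\le k/(k+1). \tag{4}$$

Second, convexity prevents the light rows from helping the heavy one.

**Lemma 2 (Screening).** *Let $\phi$ be convex and $1$-Lipschitz, and put $\psi(p)=\phi(e_1p^\top)$. Let $p$ be Gaussian with covariance at least $s^2I$, where $s>0$, and let $\Delta$ be any random matrix. If $u$ is the first row of an element of $\partial\phi(e_1p^\top+\Delta)$ and $\hat u\in\partial\psi(p)$, then*
$$\mathbb E\|u-\hat u\|\le3n\sqrt{\mathbb E\|\Delta\|_F/s}.$$

Thus the first row of any single-oracle method can be simulated from first-row gradients and a short description of the method's coefficients. The failure probability in Lemma 1 is small enough for a union bound over all such descriptions.

## 3 Linear Convergence of a Chain

Let $N=\operatorname{msign}\circ\mathrm{RN}$. We use the same perturbed gradients as in (2), without momentum:
$$W_{t+1}=W_t-h\sigma_t\sqrt m\;N\big(\nabla f(W_t+\sigma_tZ_t)\big),\qquad \sigma_t=\sigma_0(1+\gamma)^{-t}. \tag{5}$$

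**Theorem 2.** *Let $T\ge1$, $\delta\in(0,1)$ and $\ell=\log(2mT/\delta)$.*

*(i) There are $h,\gamma,\sigma_0$ depending only on $m,\ell,R$ such that, for every objective (1), with probability at least $1-\delta$,*
$$\|W_t-W^*\|_F\le4R\exp\Big(-\frac{ct}{m^{14}\ell}\Big)\qquad\text{for all }t\le T.$$

*(ii) Let $m\ge2n$, $j=\lceil A\ell\rceil\le n$ and $1\le\rho\le m$. There are $h,\gamma,\sigma_0$ depending only on $\rho,\ell,R$ such that, for every objective (1) with $\lambda_1\le\rho\lambda_j$, with probability at least $1-\delta$,*
$$\|W_t-W^*\|_F\le4m\rho R\exp\Big(-\frac{ct}{\rho^{12}\ell^7}\Big)\qquad\text{for all }t\le T.$$

Neither bound involves $D$. Part (ii) restricts only the first $O(\ell)$ eigenvalues of $C$, and the others may be arbitrarily small. A power law $\lambda_i\asymp i^{-\alpha}$ has $\rho=O(\ell^\alpha)$, and the instances of Theorem 1 have $\rho=5$.

The mechanism is as follows. Row normalization removes $D$ and leaves a matrix $VC$, whose matrix sign is
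$$VC\,H^{-1},\qquad H=(CV^\top VC)^{1/2}.$$
The perturbation keeps $V$ well conditioned, and the square root is operator monotone, so
$$s_{\min}(V)\,C\preceq H\preceq\|V\|\,C.$$
The matrix sign therefore applies an approximate inverse of $C$, estimated from all rows together. Lemma 2 says that a single oracle cannot pass this information from light rows to a heavy one.

To turn this into a proof, we show that the expected update is nearly a positive linear map of the error (Lemmas C.1 and C.4). A martingale argument then keeps the error below the shrinking noise level (Lemma C.2).

The proof uses only that $\nabla f(W)=D(W)(W-W^*)C$ for some positive diagonal $D(W)$. It therefore also covers $\sum_a\varphi_a(\|(W-W^*)_aC^{1/2}\|^2)$ for any differentiable $\varphi_a$ with $\varphi_a'>0$, convex or not.

## 4 Separating Chains from Single LMOs

**Corollary 1 (Exponential separation).** *Fix $a\ge3$, and let $m=2n$ and $\Gamma=n^a$. For large $n$, there is a distribution over objectives (1) with $f(0)\ge1/3$ and condition number polynomial in $n$ on which each method below has the stated complexity with probability $1-O(1/n)$.*

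| Update | Tuning | Steps to reach $f\le1/n$ |
|---|---|---|
| Any single LMO | Arbitrary within range $\Gamma$ | $\Omega_a\big((n/\log n)^{1/6}\big)$ |
| $\mathrm{RN}\circ\operatorname{msign}$ | Arbitrary within range $\Gamma$ | $\Omega_a\big((n/\log n)^{1/6}\big)$ |
| $\operatorname{msign}\circ\mathrm{RN}$ | Fixed schedule within range $\Gamma$ | $O(\log^8n)$ |

The perturbation cannot simply be dropped from Theorem 2. If all rows of $W^*$ are equal and gradients are exact, the chain reduces to normalized gradient descent on one row. The chain can nevertheless win without noise.

**Proposition 1 (Exact gradients).** *In Theorem 1, suppose also that $m\ge900(T+2)n$. Rows $2,\dots,m$ of $W^*$ in (3) can be chosen, depending on $C$, so that:*

1. *One step of $\operatorname{msign}\circ\mathrm{RN}$ with the exact gradient and a suitable step size reaches $W^*$, for every $D$.*
2. *The bound $\min_{t\le T}f(W_t)\ge1/(10(T+2))$ of Theorem 1 still holds.*
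3. *Suppose the list in Definition 1 consists of norms invariant under right orthogonal transformations, and $\beta_{ts}\ge0$. Then, for each $C$ and all sufficiently small $\theta>0$, that bound holds for every trajectory with $\sigma_t=0$.*

The last part covers Muon, all Schatten norms, row norms, and LMOs over intersections of their balls.

## 5 Conclusion

Composing two LMOs gives a convergence rate that no single constraint set provides. Chaining therefore cannot be explained as an approximation to a better norm. The order matters because the matrix sign can share curvature information only among rows of comparable scale.

The separation is a worst-case statement, and we have not optimized its exponents. The hard instances have a large, though polynomial, row imbalance. The lower bound for general sets requires a positive noise level. The upper bound uses the exact matrix sign and the product structure of (1). Whether the same mechanism operates under minibatch noise in language models remains open.

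## A Appendix: Related work

**Chains and norms.** The chain $\operatorname{msign}\circ\mathrm{RN}$ is not new: it appears in SWAN (Ma et al., 2024) and MuonEq (Chang et al., 2026). The closest result to ours is the one-step separation of Kim et al. (2026), which also uses the cancellation of row scales by $\mathrm{RN}$. That result compares the chain with two particular LMOs, whereas ours compares whole trajectories against all LMOs. Tao et al. (2026) separate Muon from SGD. Shumaylov et al. (2026) give empirical evidence that good spectral updates can lie outside the unitarily invariant LMOs. Using subgradients of general convex functions, as Definition 1 does, follows Lion-$\mathcal K$ (Chen et al., 2024).

**Orthogonalization as preconditioning.** Ma et al. (2024) and Shulgin et al. (2026) show that polar steps on quadratics can be insensitive to the Hessian, particularly at well-conditioned iterates. Proposition 1(1) builds on this observation. Ma et al. (2026) prove condition-number-free convergence of Muon for matrix factorization. Xie (2026) studies the linear response of Muon under dominant noise. Random probing of curvature goes back at least to Dauphin et al. (2015) and Li (2018). For fixed $\sigma_t$, our gradient oracle is a matrix version of the noisy quadratic model of Schaul et al. (2013).

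**Lower bounds and tools.** The $1/T^2$ barrier for vector methods is due to Nemirovski and Yudin (1983), and Simchowitz (2018) proved it for randomized algorithms. Lemma 1 is a version of this known barrier with the explicit tail bound we need. Its proof uses Gaussian conditioning as in Simchowitz et al. (2018) and the dilation of Haagerup and de la Harpe (1992). Lemma C.3 is a classical Schur multiplier estimate (see Davies, 1988; Mathias, 1993). Kim et al. (2026) use a related first-order polar estimate that depends on the logarithm of a condition number.

## B Appendix: Proofs in Section 2

We use Gaussian concentration for Lipschitz functions. We also use the fact that the expected extreme singular values of an $m\times n$ standard Gaussian matrix lie in $[\sqrt m-\sqrt n,\sqrt m+\sqrt n]$ (Davidson and Szarek, 2001).

### B.1 The heavy row

**Proof of Lemma 1.** Let $\Pi_i$ project onto $\{q_1,\dots,q_i\}^\perp$, and put
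$$a_i=q_i^\top\Xi q_i,\qquad r_i=\Pi_i\Xi q_i.$$
Condition on the seed and the first $i-1$ products. By orthogonal invariance and induction, $\Pi_{i-1}\Xi\Pi_{i-1}$ is distributed as the compression of a fresh GOE matrix. Hence, conditionally, $a_i\sim\mathcal N(0,2/n)$ and $r_i\sim\mathcal N(0,\Pi_i/n)$.

Let $Q=[q_1,\dots,q_k]$ and $\mathcal R=[r_1,\dots,r_k]$. Then
$$Q^\top\Xi Q=\operatorname{diag}(a)+S+S^\top,\qquad S=Q^\top\mathcal R,$$
and $S$ is strictly lower triangular.

Replace $r_k,r_{k-1},\dots,r_1$ in turn by independent $\mathcal N(0,I/n)$ vectors. By Jensen's inequality, each replacement can only increase the expectation of a convex function of $\mathcal R$. Applying this to exponential moments of $\|\mathcal R\|$ gives
$$\mathbb P\big(\|\mathcal R\|>1+\sqrt{k/n}+x\big)\le e^{-nx^2/2}.$$
Since $\sqrt{k/n}\le\tau/8$, with probability at least $1-e^{-cn/T^4}$ we have
$$\|\mathcal R\|\le\nu:=1+\tau/4,\qquad \max_i|a_i|\le\tau/2.$$

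On this event, $K=S^\top/\nu$ satisfies $\|K\|\le1$, $K^k=0$ and $Ke_1=0$, and
$$Q^\top CQ\succeq\nu(2I-K-K^\top).$$
Put $E=(I-K^\top K)^{1/2}$, so that $Ee_1=e_1$. For $x\in\mathbb R^k$, define $y_i=EK^ix$. Telescoping gives
$$\sum_{i\ge0}\|y_i\|^2=\|x\|^2,\qquad \sum_{i\ge0}\langle y_i,y_{i+1}\rangle=\langle x,Kx\rangle.$$
Since $y_k=0$ and $\langle e_1,y_0\rangle=x_1$, Cauchy–Schwarz yields
$$x^\top(2I-K-K^\top)x=\|y_0\|^2+\sum_{i=0}^{k-1}\|y_i-y_{i+1}\|^2\ge(1+1/k)\,x_1^2.$$
For $w=Qx$, the left side of (4) is thus at most $2x_1-(1+1/k)x_1^2\le k/(k+1)$. ∎

**Lemma B.1.** *Let $\mathcal G$ be the event that*

- *(a) $bb^\top+\frac\tau2I\preceq C\preceq5I$ and $\operatorname{tr}C\ge2n$;*
- *(b) $g:=\langle b,w^*\rangle\ge1-1/(2k)$;*
- *(c) inequality (4) holds on $\operatorname{span}\{b,Cb,\dots,C^{k-1}b\}$.*

*Then $\mathbb P(\mathcal G)\ge1/2$. On $\mathcal G$, the instance (3) has the properties listed in Theorem 1, and every $w$ satisfying (4) obeys*
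$$(w-w^*)^\top C(w-w^*)\ge1/(4k). \tag{6}$$

**Proof.** Each failure probability below is an arbitrarily small constant once $A$ is large.

(a) For unit vectors $u,v$, we have $\mathbb E(u^\top\Xi u-v^\top\Xi v)^2\le4\|u-v\|^2/n$. Let $z$ be a standard Gaussian vector. The Sudakov–Fernique comparison for processes with equal means gives
$$\mathbb E\lambda_{\max}(\Xi+bb^\top)\le\mathbb E\max_{\|v\|=1}\Big[\frac{2\langle z,v\rangle}{\sqrt n}+\langle b,v\rangle^2\Big]\le\mathbb E\Big[\frac{2|\langle z,b\rangle|}{\sqrt n}+\frac{\|z\|^2}n+1\Big]\le2+\frac2{\sqrt n}.$$
The middle step applies $2xy\le x^2+y^2$ to the components orthogonal to $b$. By concentration, $\lambda_{\max}(\pm\Xi+bb^\top)\le2+\tau/2$ for both signs, except with probability $2e^{-cn\tau^2}$. This gives the matrix inequalities. The trace bound follows from $\operatorname{tr}\Xi\sim\mathcal N(0,2)$.

(b) Take the adapted sequence $q_{i+1}=r_i/\|r_i\|$ of length $d=6k$. Then $Q^\top\Xi Q$ is tridiagonal, with diagonal entries $a_i$ and off-diagonal entries $\|r_i\|$, where $n\|r_i\|^2\sim\chi^2_{n-i}$. Except with probability $O(de^{-cn\tau^2})$, all $|a_i|\le\tau/2$ and all $\|r_i\|\ge1-\tau/4$. For $x_i=1-(i-1)/d$ with $x_{d+1}=0$,
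$$x^\top Q^\top CQx\le x_1^2+\sum_{i=1}^d(x_i-x_{i+1})^2+2\tau\|x\|^2\le1+3/d.$$
Therefore, given (a), $g=\max_w[2\langle b,w\rangle-w^\top Cw]\ge1-3/d$.

(c) Apply Lemma 1 to the first $k$ vectors of the same sequence.

On $\mathcal G$, we have $g=w^{*\top}Cw^*\ge g^2+\frac\tau2\|w^*\|^2$. Thus $g\le1$ and $\|w^*\|^2\le2(1-g)/\tau\le36k$. Also $f(0)=g/2\ge1/3$. The bounds $\operatorname{tr}C\ge2n$ and $\lambda_1\le5$ force at least $n/4$ eigenvalues to be at least $1$. The condition number is at most $10/(\tau\theta)\le\Gamma^{19}$.

Finally, under (4), the left side of (6) is at least
$$g-\frac k{k+1}\ge\frac1{k+1}-\frac1{2k}\ge\frac1{4k},$$
because $k\ge3$. ∎

### B.2 Screening and simulation

**Proof of Lemma 2.** Subgradients of $\phi$ have Frobenius norm at most one. For every $v$, the subgradient inequality and the Lipschitz bound give
$$\psi(p+v)\ge\psi(p)+\langle u,v\rangle-2\|\Delta\|_F,\qquad \psi(p-v)\ge\psi(p)-\langle\hat u,v\rangle.$$
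Add these and take $v=\pm re_i$ with $r>0$:
$$r|u_i-\hat u_i|\le\psi(p+re_i)+\psi(p-re_i)-2\psi(p)+2\|\Delta\|_F.$$
By Gaussian integration by parts, the convolution of a $1$-Lipschitz function with $\mathcal N(0,s^2I)$ has second directional derivatives at most $1/s$. The law of $p$ has this Gaussian as a convolution factor, so the expected second difference is at most $r^2/s$. Hence
$$\mathbb E|u_i-\hat u_i|\le r/s+2\,\mathbb E\|\Delta\|_F/r.$$
Optimize over $r$ and sum over $i$. ∎

**Proof of Theorem 1.** Draw (3) conditionally on $\mathcal G$. For later use, we allow rows $2,\dots,m$ of $W^*$ to be any measurable function of $C$ with $\|W^*\|_F\le\Gamma$. It suffices to bound $f(W_T)$, since the last coefficients can be chosen to reproduce the best iterate.

Write $w_t,z_t,g_t,u_t$ for the first rows of $W_t,Z_t,G_t,U_t$, viewed as column vectors. Then $g_t=C(w_t+\sigma_tz_t)-b$.

*Step 1: a first-row approximation.* Round every coefficient toward zero to a multiple of $\theta$, and mark the rounded values with hats. Put $\psi_t(p)=\phi_t(e_1p^\top)$ and
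$$p_t=g_t+\sum_{s<t}\hat\beta_{ts}g_s,\qquad \hat w_0=0,\qquad \hat w_{t+1}=-\sum_{s\le t}\hat\eta_{ts}\hat u_s,$$
where $\hat u_t$ is the minimum-norm element of $\partial\psi_t(p_t)$.

Let $Y_s=(W_s+\sigma_sZ_s-W^*)C$. Since $T\le\Gamma$ and $\|U_s\|_F\le1$, we have $\mathbb E\|Y_s\|_F\le15\Gamma^2$. Moreover,
$$\|g_s\|\le\|Y_s\|_F,\qquad \|G_s-e_1g_s^\top\|_F\le\theta\|Y_s\|_F.$$
Consequently $\Delta_t=M_t-e_1p_t^\top$ satisfies $\mathbb E\|\Delta_t\|_F\le30\theta\Gamma^4$.

Condition on $\Xi,Z_0,\dots,Z_{t-1}$. Then $\phi_t$ is fixed and $p_t$ is Gaussian with covariance $\sigma_t^2C^2\succeq\Gamma^{-4}I$. Lemma 2 and Jensen's inequality give
$$\mathbb E\|u_t-\hat u_t\|\le3n\sqrt{30\theta\Gamma^6}\le17\Gamma^{-5},\qquad\text{and hence}\qquad \mathbb E\|w_t-\hat w_t\|\le18\Gamma^{-3}. \tag{7}$$

*Step 2: absorbing the error in the noise.* Given the past, the vector $z_t+(w_t-\hat w_t)/\sigma_t$ is a shifted standard Gaussian. Its total variation distance from $\mathcal N(0,I)$ is at most $\|w_t-\hat w_t\|/\sigma_t$. Successive maximal couplings therefore produce vectors $z'_t$, each standard Gaussian given the past, such that
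$$w_t+\sigma_tz_t=\hat w_t+\sigma_tz'_t\qquad\text{for all }t<T, \tag{8}$$
except with probability $T\Gamma\cdot18\Gamma^{-3}\le18/\Gamma$. The $z'_t$ are independent of one another and of $\Xi$.

*Step 3: a union bound over tunings.* A *description* lists the $T^2$ rounded coefficients and the indices of the $T$ functions $\phi_t$. There are at most $\Gamma^{21T^2}$ descriptions.

Each fixed description defines a vector algorithm with seed $(z'_t)$. It computes $g_t=C(\hat w_t+\sigma_tz'_t)-b$ and then $p_t,\hat u_t,\hat w_{t+1}$ as in Step 1. Orthonormalize $b$, its $T$ query points and its output, adding a new direction whenever a vector is dependent. This gives an adapted sequence of length $k$ whose span contains the output. By Lemmas 1 and B.1, the outputs for all descriptions satisfy (6), except with probability
$$2\Gamma^{21T^2}e^{-cn/T^4}\le1/\Gamma.$$

On (8), the algorithm for the realized description outputs $\hat w_T$. By (7), $\|w_T-\hat w_T\|\le\Gamma^{-2}$ except with probability $18/\Gamma$. On all these events,
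$$f(W_T)\ge\tfrac12\|C^{1/2}(w_T-w^*)\|^2\ge\tfrac12\Big(\frac1{\sqrt{4k}}-\frac{\sqrt5}{\Gamma^2}\Big)^2\ge\frac1{10k}.$$

*The reversed chain.* For $U_t=\mathrm{RN}(\operatorname{msign}(M_t))/\sqrt m$, we still have $\|U_t\|_F\le1$. Put $v=p_t/\|p_t\|$ and $\hat u_t=v/\sqrt m$, and let $x$ be the first row of $\operatorname{msign}(M_t)$. Lemma 2, applied to the nuclear norm divided by $\sqrt n$, bounds $\mathbb E\|x-v\|/\sqrt n$ as before. Normalizing $x$ at most doubles its distance from the unit vector $v$. Thus (7) holds with doubled constants, and the total failure probability remains below $100/\Gamma$. ∎

## C Appendix: Proofs in Section 3

Iteration (5) is equivariant in law under right orthogonal transformations, so we take $C=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Define
$$F(Y)=\sqrt m\,N(YC),\qquad \Phi(X)=\mathbb EF(X+Z),\qquad X_t=(W_t-W^*)/\sigma_t.$$
We always have $\|F\|_F\le m$. Since $\mathrm{RN}$ removes positive row scalings, (5) becomes
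$$X_{t+1}=(1+\gamma)\big(X_t-hF(X_t+Z_t)\big). \tag{9}$$
It suffices to show that $X_t$ stays bounded.

### C.1 The expected update

**Lemma C.1 (Linear response).** *There is a diagonal matrix $P$ with $\|\Phi(X)-XP\|_F\le m\|X\|_F^2$ for all $X$, and*
$$\mathbb E\left[\frac{\min_a\|Z_aC\|}{\max_a\|Z_aC\|}\cdot\frac{s_{\min}(Z)}{\sqrt m}\right]\le P_{ii}\le1\qquad\text{for every }i. \tag{10}$$

**Proof.** Since $F$ is odd, $\Phi(0)=0$. Differentiating the Gaussian density gives
$$\Phi'(0)[X]=\mathbb E[F(Z)\langle Z,X\rangle],\qquad \Phi''(Y)[X,X]=\mathbb E\big[F(Y+Z)(\langle Z,X\rangle^2-\|X\|_F^2)\big].$$
The second expression has Frobenius norm at most $2m\|X\|_F^2$, which bounds the Taylor remainder.

The map $F$ commutes with row permutations and with sign changes of rows and columns. Hence $\mathbb E[F(Z)_{ai}Z_{a'i'}]$ vanishes unless $(a,i)=(a',i')$, and in that case it does not depend on $a$. Thus $\Phi'(0)[X]=XP$, where $P$ is diagonal and
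$$P_{ii}=\frac1{\sqrt m}\sum_a\mathbb E[Z_{ai}Q_{ai}],\qquad Q=N(ZC).$$
Cauchy–Schwarz gives $P_{ii}\le1$.

For the lower bound, put $d_a=\|Z_aC\|$ and $V=\operatorname{diag}(1/d_a)Z$, so that $Q=\operatorname{msign}(VC)$. Let $\mathbb E'$ denote expectation given the absolute values of all entries of $Z$. These values determine every $d_a$.

Flip the sign of $Z_{ai}$ alone, obtaining $V'$ and $Q'$. The matrix sign is a subgradient of the nuclear norm, so $\langle VC-V'C,Q-Q'\rangle\ge0$. This reads $V_{ai}Q_{ai}+V'_{ai}Q'_{ai}\ge0$. Hence $\mathbb E'[V_{ai}Q_{ai}]\ge0$ for every $a$, and
$$\sum_a\mathbb E'[Z_{ai}Q_{ai}]\ge\min_ad_a\cdot\mathbb E'[(Q^\top V)_{ii}].$$
Now $Q^\top VC=(CV^\top VC)^{1/2}\succeq s_{\min}(V)C$ by operator monotonicity. Taking diagonal entries gives
$$(Q^\top V)_{ii}\ge s_{\min}(V)\ge s_{\min}(Z)/\max_ad_a,$$
which proves (10). ∎

We use two norms: the Frobenius norm and, for a parameter $\omega>0$,
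$$\|X\|_\diamond=\max\Big\{\frac{\|X\|}{\sqrt m},\ \max_a\frac{\|X_aC\|}\omega\Big\}.$$
If $BC$ is symmetric, then $XBC=XCB^\top$, and so
$$\|XB\|_\diamond\le\|B\|\,\|X\|_\diamond. \tag{11}$$
In particular, (11) holds for diagonal $B$.

**Lemma C.2 (Stability).** *Let $|\cdot|$ be either norm, let $0<\mu,r\le1\le\kappa$, and suppose $P\succeq\mu I$. Let $\mathcal E$ satisfy $\mathbb P(Z\notin\mathcal E)\le\delta/(2T)$. Assume that whenever $|X|\le r$,*
$$|F(X+Z)|\le\kappa\ \text{ for }Z\in\mathcal E,\qquad \big|\mathbb E[F(X+Z)\mathbf 1_{\mathcal E}(Z)]-XP\big|\le\mu r/16. \tag{12}$$
*Take $h=c\mu r^2/(\kappa^2\ell)$ and $\gamma=\mu h/2$. If $|X_0|\le r/4$, then with probability at least $1-\delta$ we have $|X_t|\le r$ for all $t\le T$.*

**Proof.** The diagonal matrix $S=(1+\gamma)(I-hP)$ satisfies $0\preceq S\preceq(1-\gamma)I$. Let $\zeta$ be the first time that $|X_t|>r$. For $s<\zeta$, write
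$$F(X_s+Z_s)\mathbf 1_{\mathcal E}(Z_s)=X_sP+E_s+\xi_s,$$
where $|E_s|\le\mu r/16$ and $\xi_s$ is a martingale difference with $|\xi_s|\le2\kappa$. Set $\xi_s=0$ for $s\ge\zeta$.

If $Z_s\in\mathcal E$ for all $s<T$, then for $t\le\min(\zeta,T)$,
$$X_t=X_0S^t-(1+\gamma)h\sum_{s<t}E_sS^{t-1-s}-(1+\gamma)h\sum_{s<t}\xi_sS^{t-1-s}.$$
The first two terms have norm at most $r/4$ each. For fixed $t$, the last term is a martingale sum whose squared increment bounds total at most
$$v=16h^2\kappa^2/\gamma=32h\kappa^2/\mu.$$

Either norm is the spectral norm of a symmetric matrix of size at most $3m^2$ that depends linearly on $X$. For the Frobenius norm, take the symmetric dilation of $\operatorname{vec}X$. For $\|\cdot\|_\diamond$, dilate the block-diagonal matrix with blocks $X/\sqrt m$ and $X_aC/\omega$. The matrix Azuma inequality (Tropp, 2012, Theorem 7.1) then bounds the probability that the last term exceeds $x$ by $3m^2e^{-x^2/(8v)}$. At $x=r/4$ this is at most $\delta/(2T)$ for small $c$.

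A union bound shows that, with probability at least $1-\delta$, $|X_t|\le3r/4$ for all $t\le\min(\zeta,T)$. This forces $\zeta>T$. ∎

**Proof of Theorem 2(i).** Let $z$ be a standard Gaussian vector and $\alpha_i=\lambda_i^2/\|C\|_F^2$. The exponential Markov inequality gives
$$\mathbb P(\|Cz\|\le x\|C\|_F)\le e^{1/2}\prod_i(1+\alpha_i/x^2)^{-1/2}\le e^{1/2}x.$$
Each of the following therefore has probability at least $5/6$:

- $\min_a\|Z_aC\|\ge\|C\|_F/(10m)$, by this estimate;
- $\max_a\|Z_aC\|\le\sqrt{6m}\,\|C\|_F$, by Markov's inequality;
- $s_{\min}(Z)\ge c/\sqrt n$, by Edelman's (1988) bound for a square block of $Z$.

By (10), we may take $\mu=cm^{-5/2}$. Apply Lemma C.2 in Frobenius norm, with $\mathcal E$ the whole space, $\kappa=m$ and $r=\mu/(16m)$. Lemma C.1 gives (12), and $\gamma\asymp m^{-14}/\ell$. With $\sigma_0=4R/r$, we obtain
$$\|W_t-W^*\|_F\le r\sigma_t=4R(1+\gamma)^{-t}. \qquad ∎$$

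### C.2 Polylogarithmic dependence on dimension

**Lemma C.3.** *If $H\succ0$ is $n\times n$ and $JH$ is symmetric, then $\|J\|\le(\frac12+\lceil\log_2n\rceil)\|J+J^\top\|$.*

**Proof.** Diagonalize $H$, with eigenvalues $d_1\ge\dots\ge d_n$. Then $J$ is the entrywise product of $J+J^\top$ with the matrix
$$\frac{d_a}{d_a+d_b}=\frac12+\frac12\operatorname{sign}(b-a)\Big(1-\frac{2\min(d_a,d_b)}{d_a+d_b}\Big).$$
The kernels $\min(d_a,d_b)$ and $1/(d_a+d_b)$ are positive semidefinite. So the last fraction forms a positive semidefinite matrix with unit diagonal, and entrywise multiplication by it does not increase the spectral norm.

Entrywise multiplication by $\operatorname{sign}(b-a)$ splits into $\lceil\log_2n\rceil$ dyadic levels. Each level retains, up to sign, blocks on disjoint sets of rows and columns, so it too does not increase the norm. ∎

Now assume the hypotheses of Theorem 2(ii). Set $\bar C=\operatorname{diag}(\min(\lambda_i,\lambda_j))_{i\le n}$ and $\omega=\|\bar C\|_F$. Let $\mathcal E$ be the set of matrices $Z$ with
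$$s_{\min}(Z)\ge\sqrt m/4,\qquad \|Z\|\le2\sqrt m,\qquad \omega/2\le\|Z_aC\|\le2\rho\omega\quad\text{for all }a.$$
We have $\omega\ge\sqrt j\,\|\bar C\|$ and $\|\bar Cz\|\le\|Cz\|\le\rho\|\bar Cz\|$. Gaussian concentration and $m\ge2n$ therefore give
$$\mathbb P(Z\notin\mathcal E)\le p:=4me^{-cj}.$$
Also $\|X\|_\diamond\le\rho\|X\|_F$ and $\|X\|_F\le m\|X\|_\diamond$.

**Lemma C.4 (Smoothness without a condition number).** *If $Z\in\mathcal E$ and $x=\|X\|_\diamond\le1/8$, then for $s\in[0,1]$,*
$$\|F(Z+sX)\|_\diamond\lesssim\rho,\qquad \Big\|\frac{d^2}{ds^2}F(Z+sX)\Big\|_\diamond\lesssim\ell^3\rho^3x^2.$$

**Proof.** Dots and superscripts $(i)$ denote derivatives in $s$. Put $Y=Z+sX$ and $\nu_a=\|Y_aC\|/\omega$. The singular values of $Y$ lie in $[\sqrt m/8,3\sqrt m]$, and
$$1/4\le\nu_a\le3\rho,\qquad |\dot\nu_a|\le x,\qquad |\ddot\nu_a|\le4x^2.$$
Hence $|(1/\nu_a)^{(i)}|\lesssim x^i/\nu_a$ for $i\le2$. For $V=\operatorname{diag}(1/\nu_a)Y$, the product rule gives
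$$\|V^{(i)}\|_\diamond\lesssim x^i\quad(i=0,1,2),\qquad\text{and also}\qquad s_{\min}(V)\ge\sqrt m/(24\rho).$$

Let $S=V^\top V$, $H=(CSC)^{1/2}$ and $B=CH^{-1}$. Then $F(Y)=\sqrt m\,VB$. The matrix $VB$ has orthonormal columns, so $\|B\|\lesssim\rho/\sqrt m$. It follows that $\|\dot VB\|\lesssim\rho x$ and $\|\ddot VB\|\lesssim\rho x^2$, whence
$$\|B^\top\dot SB\|\lesssim\rho x,\qquad \|B^\top\ddot SB\|\lesssim\rho^2x^2.$$

Put $J_1=\dot HH^{-1}$ and $J_2=\ddot HH^{-1}$. Differentiate $H^2=CSC$ once and twice, and multiply on both sides by $H^{-1}$:
$$J_1+J_1^\top=B^\top\dot SB,\qquad J_2+J_2^\top=B^\top\ddot SB-2J_1^\top J_1.$$
Lemma C.3 gives $\|J_1\|\lesssim\ell\rho x$, and then $\|J_2\|\lesssim\ell^3\rho^2x^2$.

Finally, $\dot B=-BJ_1$ and $\ddot B=B(2J_1^2-J_2)$. The matrix $BC=CH^{-1}C$ is symmetric, as are its derivatives, so (11) applies to $B$, $\dot B$ and $\ddot B$. Both claims follow from
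$$F=\sqrt m\,VB,\qquad \ddot F=\sqrt m\,(\ddot VB+2\dot V\dot B+V\ddot B). \qquad ∎$$

**Proof of Theorem 2(ii).** For large $A$, we have $p\le\delta/(2T)$. Restricting the expectation in (10) to $\mathcal E$ gives $P\succeq\mu I$ with $\mu=1/(32\rho)$. Choose $\kappa\asymp\rho$ and $K\asymp\ell^3\rho^3$, both at least one, so that the bounds in Lemma C.4 are $\kappa$ and $Kx^2$. Put $r=\mu/(32K)$.

It remains to check the second condition in (12). Let $\|X\|_\diamond\le r$ and $s=\sqrt p$, and define
$$\Psi(Z)=F(Z)+s^{-1}\big(F(Z+sX)-F(Z)\big).$$
We have three estimates:

- On $\mathcal E$, Taylor's theorem gives $\|F(Z+X)-\Psi(Z)\|_\diamond\le Kr^2$.
- Everywhere, $\|\Psi\|_\diamond\le2m^2/s$, because $\|F\|_\diamond\le\rho m\le m^2$.
- Since $\mathbb E\Psi=\Phi(sX)/s$, Lemma C.1 gives $\|\mathbb E\Psi-XP\|_\diamond\le m^4s$.

Together they yield
$$\big\|\mathbb E[F(X+Z)\mathbf 1_{\mathcal E}(Z)]-XP\big\|_\diamond\le Kr^2+3m^4\sqrt p.$$
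The first term equals $\mu r/32$. Since $\ell,\rho\le m$, we have $\mu r\ge cm^{-8}$. The second term is therefore also at most $\mu r/32$ once $A$ is large.

Lemma C.2 now applies, with
$$r\asymp\ell^{-3}\rho^{-4},\qquad h\asymp\ell^{-7}\rho^{-11},\qquad \gamma\asymp\ell^{-7}\rho^{-12}.$$
Taking $\sigma_0=4\rho R/r$ ensures $\|X_0\|_\diamond\le r/4$, and so
$$\|W_t-W^*\|_F\le mr\sigma_t=4m\rho R(1+\gamma)^{-t}. \tag{13}$$
∎

## D Appendix: Proofs in Section 4

**Proof of Corollary 1.** Apply Theorem 1 with $T=\lfloor(n/(Aa\log n))^{1/6}\rfloor$. Since $1/(10(T+2))>1/n$, both lower bounds follow.

Every instance satisfies the hypotheses of Theorem 2(ii) with horizon $n$, $\delta=1/n$, $\rho=5$ and $R=\sqrt n$. Here $\ell=O(\log n)$. Stop at the first $t$ with $(1+\gamma)^{-t}\le n^{-3}$, which is $O(\log^8n)$. By (13), $\|W_t-W^*\|_F\le40n^{-3/2}$, so $f(W_t)\le1/n$. The noise levels used lie in $[n^{-3},n]$, and the steps have Frobenius length at most $2n^2$. ∎

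**Proof of Proposition 1.** Put $\alpha=m/\|C\|_F^2$. On $\mathcal G$, we have $\alpha\ge m/(25n)\ge36k\ge\|w^*\|^2$. Hence
$$S=\alpha C^2-bb^\top=C(\alpha I-w^*w^{*\top})C\succeq0,\qquad \operatorname{tr}S=m-1\ge n.$$
The eigenvalues of $S$, padded with zeros, majorize the all-ones vector of length $m-1$. By the Schur–Horn theorem, $S=\tilde U^\top\tilde U$ for some $(m-1)\times n$ matrix $\tilde U$ with unit rows, which we select measurably. Let $U$ be $b^\top$ stacked above $\tilde U$, and set $W^*=UC^{-1}$. Its first row is $w^{*\top}$, and $U^\top U=\alpha C^2$.

(1) We have $\nabla f(0)=-DU$, so
$$N(\nabla f(0))=-U(\alpha C^2)^{-1/2}=-W^*/\sqrt\alpha.$$
A step of size $\sqrt\alpha$ reaches $W^*$.

(2) Since $\|C\|_F^2\ge(\operatorname{tr}C)^2/n\ge4n$, we have $\|W^*\|_F^2=\alpha n\le m$. The proof of Theorem 1 covers this choice of $W^*$.

(3) As before, it suffices to consider $W_T$. Suppose there are trajectories with $f(W_T)<1/(10k)$ along a sequence $\theta\to0$. The coefficients and the matrices $U_t$ are bounded, and the list is finite, so a subsequence of trajectories converges. Subdifferentials have closed graphs. In the limit, therefore, $u_t\in\partial\psi_t(p_t)$, where $p_t$ is a positive multiple of $C\bar w_t-b$ and $\bar w_t$ is a convex combination of $w_0,\dots,w_t$. By right invariance, $\psi_t$ is a multiple of the Euclidean norm.

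Let $\mathcal V_t=\operatorname{span}\{b,Cb,\dots,C^{t-1}b\}$, with $\mathcal V_0=\{0\}$. Suppose $w_0,\dots,w_t$ and $u_0,\dots,u_{t-1}$ lie in $\mathcal V_t$, where $t<T$. Lemma B.1(c) and (6) show that $\bar w_t\ne w^*$. So $p_t\ne0$, and $u_t$ is parallel to $p_t\in\mathcal V_{t+1}$. By induction, $w_T\in\mathcal V_T$. Then (6) makes the limiting loss at least $1/(8k)$, a contradiction. ∎
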